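# Escaping Ballistically by Self-Repulsion: A Phase Transition for the Vertex-Repelling Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex-repelling random walk on $\mathbb Z$, which underlies occupation-time-adapted perturbations of gradient descent, has been conjectured to be recurrent with mean square displacement of order $t^{4/3}$. We show that neither claim holds for all increasing weights. For a family of weights of factorial growth, an arbitrarily small change of the odd-indexed weights decides the type of the walk. Raising them makes it transient and ballistic. Lowering them makes it recurrent, with an exact displacement exponent larger than $2/3$. We also prove that all sufficiently fast growing weights give a range of at least $t^{5/7-o(1)}$. The proofs identify a hidden system of annihilating random walks in the occupation profile. Purely exponential weights are not covered.

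## 1. Introduction

The vertex-repelling random walk goes back to Amit, Parisi and Peliti (1983). Given an increasing weight $w:\{0,1,\ldots\}\to(0,\infty)$, it starts at $Z_0=0$ and steps from $Z_t=x$ to $x\pm1$ with probability

$$\frac{w(\ell_t(x\mp1))}{w(\ell_t(x-1))+w(\ell_t(x+1))},\qquad \ell_t(y):=\#\{s\le t:Z_s=y\}.$$

Guo, Han, Tajrobehkar and Tang (2020) based a method for escaping saddle points on this walk. As motivation they recorded, for general increasing $w$, the conjecture from the physics literature (Peliti and Pietronero, 1987) that the walk is recurrent and that $\mathbb EZ_t^2$ has order $t^{4/3}$. This paper asks how fast the walk really escapes, and whether it comes back.

**Edge repulsion:** If the weights count edge crossings, the decisions at different sites form independent urns. This gives the Ray–Knight theory of Tóth (1994, 1995, 1996).

**Vertex repulsion:** If the weights count visits to sites, every urn depends on its neighbors. Tóth and Vető (2011) recovered the Ray–Knight structure in continuous time. In discrete time it is not available.

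**Our idea.** When $w$ grows quickly, the walker nearly always chooses the less visited neighbor. It then sweeps over flat parts of the profile $\ell_t$, and uses randomness only at the steps of the profile. These steps, which we call *walls*, move like simple random walks and annihilate in pairs. At height $H$ their density is at most about $H^{-1/2}$. We show that their collisions tilt the profile by at most about $H^{-3/2}$ per site.

A rare step toward the more visited neighbor creates two new walls. It also tilts the profile, with a sign given by the direction of the sweep. On most of the positive half-line, the walker sweeps rightward at odd heights and leftward at even heights, and this stays true at all heights. Hence a parity imbalance in $w$ produces a systematic tilt, which wins if it exceeds $H^{-3/2}$.

**Our results.** Theorem 3.1 establishes a transition between a ballistic phase and a recurrent super-diffusive phase, and finds the exponent in the latter. Theorem 3.2 gives the lower bound $t^{5/7-o(1)}$ with no parity assumption.

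**Notations:** We write $n_t(x)$ for the number of steps from $x+1$ to $x$ up to time $t$. Constants $c,C>0$ may depend on $w$ and change from line to line. For a large scale $H$, the symbol $\Lambda$ stands for $(\log H)^C$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(H^{-p})$ for every $p$, uniformly in the reference site $x_0$.

Section 2 recalls earlier work, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Background and Existing Results

### 2.1 Results for Edge Repulsion

For $w(n)=e^{\beta n}$, Tóth (1995) identified the scale $t^{2/3}$. Kosygina and Peterson (2025) proved convergence to the true self-repelling motion of Tóth and Werner (1998). Stretched exponential and polynomial weights give smaller exponents (Tóth, 1994, 1996); see Kosygina, Marêché, Mountford and Peterson (2026) for functional limit theorems.

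Repulsion on directed edges gives a profile with a deterministic tilt (Tóth and Vető, 2008). This is the closest precedent for our recurrent phase. The use of $x\mapsto n_t(x)$ to decide transience goes back to Kesten, Kozlov and Spitzer (1975).

### 2.2 Results for Vertex Repulsion

Guo et al. (2020) showed that the walk does not localize. In fact, by the conditional Borel–Cantelli lemma, the neighbors of a site visited infinitely often are also visited infinitely often. So either the walk is *recurrent*, visiting every site infinitely often, or it tends to $\pm\infty$. Erschler, Tóth and Werner (2012) place exponential vertex repulsion on the boundary of their phase diagram, and expect it to scale like edge repulsion.

Our proofs use only standard tools. One is the inequality of Freedman (1975): a martingale started at $0$, with increments at most $b$ and total conditional variance at most $v$, ever exceeds $z$ with probability at most $\exp(-z^2/(2v+2bz))$.

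## 3. Main Results

### 3.1 A Phase Transition

For $a\in[1.49,1.5)$, $B>2$ and $\epsilon\in[-\frac12,1]$, let

$$w(n)=\begin{cases}B^n(n!)^a,& n\text{ even},\\ (1+\epsilon)B^n(n!)^a,& n\text{ odd}.\end{cases}\tag{1}$$

**Theorem 3.1.** *There is $B_0$ such that the following holds for the weights (1) with $B\ge B_0$.*

*(i) If $\epsilon>0$, then $\sup_x\mathbb E\,\ell_\infty(x)^p<\infty$ for every $p$. In particular, $|Z_t|\to\infty$ almost surely, and the expected exit time from $[-N,N]$ is at most $CN$.*

*(ii) If $\epsilon<0$, then the walk is almost surely recurrent. With probability tending to one,*

$$c\,t^{\frac{1+a}{2+a}}\le\max_{s\le t}|Z_s|\le C\,t^{\frac{1+a}{2+a}}.$$

### 3.2 A General Lower Bound

**Theorem 3.2.** *Let $w$ be increasing with $\inf_{k\ge1}k^{-3/2}w(k)/w(k-1)>0$. Then almost surely $\max_x\ell_t(x)\le t^{2/7+o(1)}$. Consequently,*

$$\max_{s\le t}|Z_s|\ge t^{5/7-o(1)}\qquad\text{and}\qquad \frac1t\sum_{s\le t}Z_s^2\ge t^{10/7-o(1)}.$$

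Note that the exponent in Theorem 3.1(ii) tends to $5/7$ as $a\uparrow3/2$.

### 3.3 The Tilt of the Occupation Profile

Both theorems follow from one estimate. Here and in the appendices, $w$ is increasing and

$$0<\eta\le\tfrac1{600},\qquad a=\tfrac32-6\eta,\qquad \frac{w(k-1)}{w(k)}\le\delta k^{-a}\quad(k\ge1)\tag{2}$$

for some $\delta<\infty$. The weights (1) satisfy (2) with $\delta=2/B$. Put

$$J=\lfloor H^{1-5\eta}\rfloor,\qquad L=\lfloor H^{5/2-23\eta/2}\rfloor.$$

**Proposition 3.3.** *Fix $x_0\ge0$. W.h.p. the following holds for all $x\ge0$ with $|x-x_0|\le H^4$, and all $t$ with $Z_t\le x$ and $n_t(x)\in[H/4,8H]$.*

*(i) $|n_t(y)-n_t(x)|\le J$ for $x\le y\le x+L$.*

*(ii) For the weights (1) with $B\ge B_0$ and $\epsilon\ne0$,*

$$cLH^{-a}\le\operatorname{sgn}(\epsilon)\,\big(n_t(x+L)-n_t(x)\big)\le CLH^{-a}.$$

*The same is true for the walk reflected at $\pm N$, if $N$ is large enough in terms of $H$ and $x_0$.*

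Appendices A–E prove the proposition, and Appendix F deduces the theorems.

## 4. Examples

**Example 1.** Theorem 3.2 applies to $w(n)=\exp(\beta n^\kappa)$ for all $\beta>0$ and $\kappa>1$, and to $w(n)=(n!)^b$ for $b\ge3/2$. Since $10/7>4/3$, none of these walks satisfies $\mathbb EZ_t^2=O(t^{4/3})$.

**Example 2.** Take $a=1.49$ and $B\ge B_0$ in (1). If the odd weights are raised by one percent, the walk leaves a plateau of width $N$ in time of order $N$ and is transient. If they are lowered by one percent, it needs time of order $N^{349/249}$ and is recurrent.

## 5. Conclusion

Monotonicity of the weight determines neither the type nor the exponent of the vertex-repelling walk. We expect that smooth superexponential weights give recurrence with exponent exactly $5/7$, but we have proved only the lower bound. We have not settled the case $w(n)=e^{\beta n}$, for which the $4/3$ law was originally predicted.

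## A. Background on walls

**The interface.** Time $t$ is a *visit* to $x=Z_t$, with *number* $\ell_t(x)$ and *direction* $\sigma=Z_t-Z_{t-1}$. We set $\sigma=1$ at time $0$. The walker then *passes* to $x+\sigma$ or *turns* to $x-\sigma$.

On the edge $(y,y+1)$ put $u_t(y)=\ell_t(y+1)-\ell_t(y)$, except that $\sigma$ is added on the edge $\{x,x+\sigma\}$. Define $\zeta_t$ by

$$\zeta_t(y+1)-\zeta_t(y)=(-1)^yu_t(y),\qquad\zeta_t(+\infty)=0.$$

Then $\zeta_0=\mathbf 1_{\{y<0\}}$. A pass changes neither $u$ nor $\zeta$. A turn subtracts $\sigma$ from $u(x-1)$ and $u(x)$; equivalently, it adds $\varsigma=(-1)^x\sigma$ to $\zeta(x)$. Moreover,

$$D:=\ell(x+\sigma)-\ell(x-\sigma)+1=\sigma\big(u(x-1)+u(x)\big)=\varsigma\big(\zeta(x-1)-2\zeta(x)+\zeta(x+1)\big).$$

Counting turns and passes gives two more facts. The $k$-th visit to $y\ge0$ is rightward exactly when $k-\zeta(y)$ is odd. For $y>\max(Z_t,0)$,

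$$\ell_t(y)=n_t(y-1)+n_t(y),\qquad|n_t(y-1)-n_t(y)|=|\zeta_t(y)|.\tag{3}$$

**Mistakes.** The *greedy rule* passes if $D\le0$, tosses a fair coin if $D=1$, and turns if $D\ge2$. A deviation from it is a *mistake*.

At a $k$-th visit, the two neighbors have at least $k-1$ visits in total. If their counts differ, the larger is at least $k/2$. So by (2) the probability $p$ of a mistake is at most $q_k:=\min(1,3\delta k^{-a})$.

We therefore *mark* each pair $(x,k)$ independently with probability $q_k$, and give it an independent uniform variable for its decision. Unmarked visits are greedy. A marked visit is a mistake with probability $p/q_k$.

**Walls.** Interpolate $\zeta$ linearly. A *wall of level $j$* is a point where $\zeta=j-\frac12$. The edge $(y,y+1)$ carries $|u(y)|$ walls, and they *touch* its endpoints. Their *slope* is $\operatorname{sgn}u(y)$. Their *outward* direction is the one in which $\zeta$ decreases.

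A turn at $x$ does one of three things:

- it creates two walls of the same level;
- it annihilates two walls of the same level;
- it carries one wall across $x$, reversing its slope.

Only mistakes create walls, and walls never cross.

For a wall of slope $s$, call its endpoints the *foot* and the *top*, with top $=$ foot $+\,s$. A *stroke* is a step of the walker from the foot to the top. The *center* of the wall is its foot, except at the visit ending a stroke, when it is the top.

The center *moves* only at visits that begin or end a stroke, and it is then at the visited site. If the wall is carried across that site, the center moves one unit in the same direction. Otherwise it moves one unit the opposite way, to the other endpoint. A move is *free* if $D=1$ and a turn would carry this wall, and *forced* otherwise. Free moves are independent fair signs.

**Lemma A.1.** *Suppose a wall of level $j$ makes a forced outward move at $x$. Then either a wall of level $j+1$ with the same outward direction touches $x$, or the visit is a mistake with $\zeta(x)\in\{j-1,j\}$. The same holds for inward moves, with a wall of level $j-1$.*

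*Proof.* Suppose no such wall touches $x$.

If $x$ is the outer endpoint, an outward move carries the wall across $x$. Then $\zeta(x)=j-1$, one neighbor has value $j$, and the other has value at most $j-1$. So $D\le1$, and the turn is free or a mistake.

If $x$ is the inner endpoint, then $\zeta(x)=j$, and the neighbors have values at most $j$ and $j-1$. For $\varsigma=1$ the greedy rule passes, and the center does not move. For $\varsigma=-1$ we have $D\ge1$, and a turn carries the wall inward or annihilates it. A pass is free or a mistake.

The second statement follows on replacing $\zeta$ by $-\zeta$. ∎

**Lemma A.2.** *Each wall has a clock with the following properties.*

- *It increases by one at each crossing of the wall's edge.*
- *It equals the visit number at birth, and at every visit where a turn would carry or annihilate the wall.*
- *It is within $2$ of the linearly interpolated local time at the wall.*

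*Proof.* For an endpoint $y$, let $d(y)$ be the number of walls between our wall and $y$. Just after a crossing, $u$ is the true gradient on this edge, so

$$\ell(\text{foot})+d(\text{foot})+1=\ell(\text{top})-d(\text{top}).$$

Let this be the clock until the next crossing. Meanwhile one endpoint is unchanged, and the next crossing adds one to its local time. This gives the first and third properties while the wall stays on its edge.

The second property is immediate at the top. At the foot, the walker has passed after the last crossing, and each later turn raises $\ell$ and lowers $d$ by one. So the property holds there too.

Finally, let the wall be carried across $x$, or born there, at visit number $k$. If $x$ is its new foot, the edge is crossed at once, with clock $k+1$. If $x$ is its new top, further turns at $x$ raise $\ell(x)$ and $d(x)$ together, so the next crossing again has clock $k+1$. ∎

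Every second crossing is a stroke, and each stroke comes with two moves. Hence, over any period, the number of moves of a wall is within $2$ of the increment of its clock.

## B. Height of the interface

Put $R=100H$ and $K=\lceil\log H/\sqrt{\log\log H}\,\rceil$.

**Lemma B.1.** *W.h.p. the following holds at all times, within distance $5H^4$ of $x_0$.*

*(i) $|\zeta(x)|\le K$ whenever $\ell(x)\le R$.*

*(ii) Let $\delta$ be below an absolute constant. Consider an interval of $H^2$ sites to the right of $H^2\log H$, on which $\ell\le R$. Then at most a tenth of its sites have $\zeta\ne0$.*

*Proof.* We treat positive values of $\zeta$; negative values are symmetric. Constants in Steps 1 and 2 are absolute.

Fix $z$, and count an event at $x$ with weight $\psi(x)=e^{-|x-z|/H^2}$. Follow each wall until its clock exceeds $R$. Its weight changes by a bounded factor in that time. A stroke of a level-$j$ wall is *crowded* if, during it, the wall shares a site with a level-$(j+1)$ wall of the same outward direction. For $j\ge1$ define the weighted counts

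- $M_j$, of marked visits with number at most $R$ and $\zeta(x)\ge j-1$;
- $A_j$, of crowded strokes of level $j$;
- $F_j$, of forced inward moves of level $j$.

Let $X_j=M_j+A_j$. Walls of level at least $j$ are born at visits counted in $M_j$. So births, deaths, and the last $C$ moves of each wall of level $j$, $j+1$ or $j+2$ cost $CM_j$ in total.

Below, $\mathcal E$ denotes a sum of boundedly many martingales, with increments $O(\psi(x))$ at visits of number at most $R+C$. It has mean zero. By Freedman's inequality, it is w.h.p. at most $H^{3/2}\log^2H$ at all times. The initial condition matters only for $j=1$. There it contributes $O(H)$ if $z\ge H^2\log H$, and we absorb this in $\mathcal E$.

*Step 1: the mass of a level.* Let $G$ be nonincreasing, with values in $[0,1]$, and zero beyond $R$. Let $\Phi_j^G(t)$ be the sum of $\pm\psi(x)G(k)$ over the visits $(x,k)$ before $t$ at which $x$ enters ($+$) or leaves ($-$) the set $\{\zeta\ge j\}$. The signs alternate at each site, so $\Phi^G_j\ge0$ up to the initial condition.

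Apart from births and deaths, these visits carry a level-$j$ wall outward or inward. By Lemma A.2, the weight is then $\psi(\text{center})G(\text{clock})$. Along a wall, the total variation of this quantity is at most $C$ times the weight of the wall. Summation by parts therefore replaces the displacement of each wall by that of its center, at total cost $CM_j$.

Free moves form a martingale. By Lemma A.1, forced outward moves have total weight at most $CX_j$. Hence

$$\Phi_j^G(t)\le CX_j+\mathcal E,\qquad F_j\le CX_j+\mathcal E,\tag{4}$$

where the second bound takes $G=\mathbf 1_{[0,R]}$ and $t=\infty$.

Put $\delta_j=\sum_{k\ge j}q_k$. A site can enter $\{\zeta\ge j\}$ only at a visit of number at least $j-1$. So the compensator of $M_{j+1}$ is at most $\delta_j\Phi_j^G(\infty)$, with $G(k)=\min(1,\delta_j^{-1}\sum_{k<i\le R}q_i)$. Thus

$$M_{j+1}\le C\delta_jX_j+\mathcal E.\tag{5}$$

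*Step 2: crowding pushes the inner wall.* Let a level-$j$ wall $W$ on $(x,x+1)$ make a stroke crowded by $W'$. Take outward to mean rightward.

Call a move of $W'$ *charged* if it is forced inward, or if it is made at a site touched by a level-$(j+2)$ wall of the same outward direction. Charged moves have total weight at most $F_{j+1}+C(A_{j+1}+M_j)$.

We claim that a charged move follows, no later than the start of the next stroke of $W$, unless a single fair coin fails. At cost $CM_j$, we exclude deaths, unfinished cases, and mistakes at values $\zeta\in\{j-1,j,j+1\}$. We may also assume that no such level-$(j+2)$ wall is present when $W'$ moves. There are three cases.

1. *$W'$ is on the same edge.* The stroke is also a stroke of $W'$. If it ends at $x$, then $D\ge2$ and $W'$ is carried inward. If it ends at $x+1$, then $\zeta(x+1)\le j-1$, so $W'$ cannot be carried. Either way its move is forced inward.

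2. *$W'$ is on $(x-1,x)$ and the stroke ends at $x$.* The next move of $W'$ is made at $x-1$. If the walker turns at $x$, then $W$ joins the edge of $W'$; that move then has $D\ge2$ and is forced inward. If the walker passes, that move is free. With probability $\frac12$ it starts a stroke ending at $x$, where $D\le0$ forces an inward move.

3. *$W'$ is on $(x-1,x)$ and the stroke ends at $x+1$.* By Lemma A.1, $W$ stays on its edge unless a fair coin carries it outward. If it stays, the next visit to $x$ has $D\le0$ and forces $W'$ inward.

This proves the claim, so $A_j\le C(M_j+A_{j+1}+F_{j+1})+\mathcal E$. With (4) and (5), we obtain

$$X_j\le C(M_j+X_{j+1})+\mathcal E,\qquad X_{j+1}\le C\delta_jX_j+CX_{j+2}+\mathcal E.\tag{6}$$

*Step 3: conclusion.* We have $X_j=0$ for $j>R+2$, and $\delta_j=O(j^{-0.4})$. Take expectations in (6) and induct downward. This gives $\mathbb EX_{j+1}\le2C\delta_j\mathbb EX_j$ for all $j\ge j_0$, with $j_0$ a constant. Also $\mathbb EX_{j_0}\le2C\,\mathbb EM_{j_0}=O(H^3)$.

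Hence $\mathbb EX_{K+1}\le CH^3e^{-cK\log K}$, which is smaller than any power of $H$. If $\zeta(z)>K$ while $\ell(z)\le R$, then $X_{K+1}\ge\frac12$. A union bound proves (i).

For (ii), use the first inequality of (6) for $X_1$ and the second for $X_2,\ldots,X_K$. Multiply the bound on $X_j$ by $(4C)^j$ and sum. For small $\delta$ this gives w.h.p.

$$X_1\le C'M_1+H^{3/2+o(1)}\le C''\delta H^2.$$

The first bound in (4), with $G=\mathbf 1_{[0,R]}$, now gives (ii). ∎

For the reflected walk, regard all visits to $\pm N$ as marked. Their total weight tends to zero as $N\to\infty$, and only finitely many levels occur. So the lemma still holds. All later arguments are local, and are unaffected by the reflection.

## C. Number of walls

Put $\tau=H^{1/8}$. A marked visit is *harmless* if no wall touches it, and if the walls it creates, if any:

- make at most $\tau$ moves each;
- never touch another marked visit, or a site touched by a third wall.

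These walls are also called harmless. All other marks and walls are *relevant*.

Let $\sqrt H\le I\le H$. A *window* consists of a site $x$ with $|x-x_0|\le4H^4$, the *zone* of sites within $\sqrt IH^\eta$ of $x$, and a period in which $\ell(x)$ grows by $I$ inside $[H/200,50H]$. It is *quiet* if it contains at most $\log^2H$ relevant marks.

By Lemma B.1, local times in the zone stay within $\Lambda\sqrt IH^\eta=o(I)$ of $\ell(x)$. So each wall makes at most $2I$ moves there. Also, w.h.p. at most $\log^2H$ harmless walls are in the zone at any one time, because their marks lie in a set of $\Lambda H^{1+2\eta}$ pairs $(y,k)$.

**Lemma C.1.** *W.h.p. the following holds in every quiet window.*

*(i) A wall that enters the middle half of the zone is displaced by at most $\Lambda\sqrt I$ during the period. This also holds if the period is cut short.*

*(ii) At the end of the period, at most $\Lambda$ walls lie within $\sqrt I$ of $x$.*

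*Proof.* (i) W.h.p., any $n\le2I$ consecutive free moves of a wall sum to at most $\sqrt{2I}\log H$ in absolute value. Consider a stretch of time between relevant marks.

Trace a wall backward to its last forced outward move. By Lemma A.1, it is then within distance $2$ of a wall one level higher, lying on its inner side. Continue with that wall. After at most $2K$ changes we reach the start of the stretch, on the inner side of the original wall.

So the outward displacement is at most $CK\sqrt I\log H$. The inward displacement is bounded in the same way, and the two bounds keep the construction inside the zone. Summing over the stretches proves (i).

(ii) We use one more fact, which holds w.h.p. for all $g\ge1$. If two walls make no forced move away from each other during some period, then they make at most $g^2\log^3H$ moves at distance at most $g$ in that period. Indeed, the distance between their centers is dominated by a simple random walk. So from any such moment they would meet within $Cg^2$ moves with probability at least $\frac12$.

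Among the relevant walls that end within $\sqrt I$ of $x$ and live through the whole period, take the two extreme ones. (If there are fewer than two, we are done.) By (i), they stay within $\Lambda\sqrt I$ of each other. The number of relevant walls between them is at most $\Lambda\sqrt I$, and it can increase only at relevant marks.

Measure time by the clock of the left one. There is a stretch of length $I/\Lambda$, free of relevant marks, in which this number stays in some range $[N,2N]$. It suffices to prove $N\le\Lambda$, so suppose $N\ge\log^3H$.

Among any $2K+1$ consecutive walls, two neighbors have opposite outward directions. They bound a local maximum or minimum of $\zeta$. By Lemma A.1, they make no forced move away from each other.

At each time, at least $cN/K$ such pairs are at distance at most $g:=\Lambda\sqrt I/N$. Only $CN$ different pairs occur in the stretch. So in total they make at most $\Lambda Ng^2$ moves at distance at most $Cg$.

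On the other hand, by Lemma A.2 the clocks of these walls differ by at most $3N$. So in each $10N$ units of time, every such pair makes at least $\min(N,g)$ of those moves, or loses a wall. Therefore

$$\frac I{\Lambda N}\cdot\frac NK\cdot\min(N,g)\le\Lambda Ng^2.$$

If $N>g$, this says $I\le\Lambda\sqrt I$, which is false. If $N\le g$, it says $N\le\Lambda$. ∎

**Lemma C.2.** *W.h.p., every window with $|x-x_0|\le3H^4$ and $\ell(x)\in[H/20,25H]$ is quiet. Consequently, if $|x-x_0|\le2.5H^4$ and $\ell_t(x)\in[H/8,20H]$, then at most $\Lambda$ walls lie within $\sqrt H$ of $x$.*

*Proof.* A window with $I=\sqrt H$ contains $o(1)$ marks in expectation. So w.h.p. all of these are quiet. By Lemma C.1, intervals of length $H^{1/4}$ then carry at most $\Lambda$ walls.

While one site of such an interval receives $\tau$ visits, the other sites receive at most $2\tau$, and walls move at most $2\tau$. Hence at most a fraction $\Lambda\tau H^{-1/4}$ of the visits occur within $3\tau$ of a wall.

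A mark at $(x,k)$ is harmless unless one of the following occurs.

1. A wall is within $3\tau$ of $x$ at that visit.
2. Another mark lies within $3\tau$ in both coordinates.
3. The free moves of the two new walls, extended by independent signs if necessary, do not bring them together within $\tau$ steps.

Indeed, if the first two do not occur, an outside wall can reach the new pair only with clock at least $k+2\tau-C$. By then the pair has annihilated.

The first event is determined before the mark is revealed, and the third has probability $O(\tau^{-1/2})$. A window involves $O(H^{3/2+\eta})$ pairs $(y,k)$. So the mean number of marks of these three kinds is at most $\Lambda H^{7\eta-1/16}=o(1)$. Chernoff bounds show that w.h.p. there are at most $\log^2H$.

The last statement is Lemma C.1(ii) with $I=H/20$. ∎

## D. Greedy dynamics of finitely many walls

In this appendix the walker is greedy, and the configuration $u$ has at most $m$ walls. In a *round*, the walker enters from the far left, is sent back whenever it leaves on the far right, and stops when it leaves on the far left. Let $P$ be the transition operator of one round, and let $S=\sum_yu(y)$ be the total slope.

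Local times on the far left grow by two per round. Hence in $t$ rounds each wall moves at most $2t+Cm$, and the walker leaves on the right

$$t+\tfrac12(S_t-S_0)\tag{7}$$

times. Groups of walls that do not touch each other run independent copies of this dynamics. The number of rounds of each group is given by (7) for the group on its left.

A lone wall makes exactly one stroke per round. Its center takes two simple random walk steps, and its new slope is minus the second step. In particular, that slope is a fair sign.

We write $\Pi$ for $(m\log t)^C$, with $m,t\ge3$. The next lemma uses the entropy method, in the spirit of Guo, Papanicolaou and Varadhan (1988).

**Lemma D.1.** *Call a configuration $r$-bad if it has two walls on one edge, or two neighboring walls with opposite outward directions within distance $r$, or two different gaps at most $r$. Among the first $t$ rounds:*

- *the expected number that start $r$-bad is at most $r^C\Pi$;*
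- *the expected number that start with some gap at most $r$ is at most $r\sqrt t\,\Pi$.*

*Proof.* Observe the process at the starts of rounds and at the visits with $D\ge1$. Each configuration then has at most $2m+1$ states. They are cyclically ordered by the route of a walker that always passes. Let $\pi$ be the successor map.

At a *tie* $(u,x)$, meaning $D=1$, a turn gives a configuration $u^x$ that also has a tie at $x$. The next state is $\pi(u,x)$ or $\pi(u^x,x)$, with equal probability. A turn with $D\ge2$ lowers $\sum u^2$, which ties preserve. So there are at most $m^2$ such turns.

Let $g$ be the expected occupation measure of the states. Let $\bar g$ be obtained by averaging $g$ over each pair of ties. Then $\|g\circ\pi-\bar g\|_1\le Cm^2$.

At most $(Cmt)^{m+1}$ states are reachable, and $g\le Cmt$. Since $\pi$ is a permutation, the modulus of continuity of $v\log v$ gives

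$$\sum g\log g-\sum\bar g\log\bar g\le\Pi.$$

The left side is at least $c\sum(\sqrt g-\sqrt{\bar g})^2$. Hence also $\sum(\sqrt{g\circ\pi}-\sqrt g)^2\le\Pi$.

Let $h(u)^2$ be the expected number of rounds that start at $u$. Going around each cycle and using Cauchy–Schwarz,

$$\sum_u\sum_{x\text{ tie}}\big(h(u)-h(u^x)\big)^2\le\Pi,\qquad\sum_{u\text{ has a state with }D\ge2}h(u)^2\le\Pi.\tag{8}$$

A tie exchanges two adjacent gradients of $\zeta$ that differ by one. Suppose some edge carries two walls. Move the rightmost gradient of largest absolute value to the right; after at most $m$ exchanges, a state with $D\ge2$ appears. Similarly, opposite neighbors within distance $r$ become adjacent after at most $r$ exchanges, which again produces $D=2$.

Each configuration lies on polynomially many of these paths. So by (8), these two types have total mass at most $\Pi$ and $r^C\Pi$ respectively.

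Now consider configurations with walls on distinct edges, and fix the indices of two gaps. Let $f(b,b')^2$ be the sum of $h^2$ over the configurations in which these gaps equal $b$ and $b'$. Shifting all walls to the right of a gap by one takes at most $m$ exchanges. So (8) and the triangle inequality give $\sum|\nabla f|^2\le\Pi$. Also $\sum f^2\le t$.

Within distance $t$ of any point there is one with $f\le1$. The effective resistance between two such points in the quadrant is $O(\log t)$. Thus $f^2\le\Pi$, which gives the first claim.

For a single gap, the same construction and $\max f^2\le2\|f\|_2\|\nabla f\|_2$ give the second claim. ∎

**Lemma D.2.** *For two walls on distinct edges with the same outward direction, there is a function $\gamma$ with $(I-P)\gamma=P^2S$ and $|\gamma|\le Ce^{-c\,\mathrm{gap}}$.*

*Proof.* Each time the walker leaves the pair, record the gap, the slopes $s_1,s_2$, and the side $e\in\{-1,1\}$ on which it leaves. This is a Markov chain $Q$. It commutes with the mirror map $(s_1,s_2,e)\mapsto(-s_2,-s_1,-e)$, under which $S$ is odd.

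Every state reaches its mirror image in boundedly many steps, with probability bounded below. Indeed, shifting both walls by one flips both slopes, and passing through flips $e$. So a fixed power of $\tilde Q=(I+Q)/2$ is a strict contraction on bounded odd functions.

Therefore $\phi=\frac12\sum_n\tilde Q^nS$ converges geometrically and solves $(I-Q)\phi=S$. The term $\tilde Q^nS$ does not depend on the gap once the gap exceeds $Cn$. So $\phi$ is within $Ce^{-c\,\mathrm{gap}}$ of a function of $(s_1,s_2,e)$.

In one step, $S'-S=e+e'$. Thus $V=S-e$ satisfies $V'^2-V^2=4eS$. It follows that $\gamma_1=\phi/2+V^2/8$ solves

$$(I-Q)\gamma_1=S\,\mathbf 1_{\{e=-1\}}.$$

Hence $(I-P)\gamma_1=S$ on the states with $e=-1$. After two rounds, distant walls have independent fair slopes. So $P^2\gamma_1$ minus a constant is the required function. ∎

**Lemma D.3.** *From every configuration with at most $m$ walls, $|\mathbb ES_t|\le\Pi/t$.*

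*Proof.* We may assume that $t$ exceeds a large power of $m\log t$. Norms are supremum norms over configurations with at most $m$ walls.

*Sums over time.* Let $\Gamma(u)$ be the sum of $\gamma$ over all neighboring pairs as in Lemma D.2. Put $M=2m$ and $r=C(m+\log t)$. Suppose $u$ is not $r$-bad. For $M+2$ rounds, it consists of lone walls and at most one such pair.

The lone walls have mean slope zero. If the whole system makes $n>m$ rounds, the pair makes $n+Y$ rounds. By (7), $Y$ is independent of the pair, and its law does not depend on $n$. Lemma D.2 therefore gives

$$P^{M+2}S(u)=(I-P)P^M\Gamma(u)+O(1/t).$$

On $r$-bad configurations the error is $O(m)$. Sum along the chain and use Lemma D.1 to get

$$\Big\|\sum_{k<i}P^kS\Big\|\le\Pi\qquad(i\le2t).\tag{9}$$

*Smoothness in time.* Now let $r=\sqrt t/\Pi$, with a large exponent in $\Pi$. By Lemma D.1, from any start, all gaps simultaneously exceed $r$ within $t/\log^2t$ rounds, with probability at least $\frac12$. So this happens before round $t/2$, except with probability $e^{-c\log^2t}$.

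From then on, the walls stay apart for $s=\lfloor r^2/\log^2t\rfloor$ further rounds, except with probability $me^{-c\log^2t}$. For a lone wall, the laws after $n$ and $n+1$ rounds are at total variation distance $O(1/n)$. Couple the walls from left to right using (7). The laws after $s$ and $s+1$ rounds are then at distance $O(m/s)$. By the strong Markov property,

$$\|P^t(I-P)\|\le\Pi/t.\tag{10}$$

Insert (9) and (10) into the identity

$$P^tS=\frac1t\sum_{i<t}P^{t+i}S+P^t(I-P)\,\frac1t\sum_{i<t}\sum_{k<i}P^kS.\qquad∎$$

**Lemma D.4.** *Suppose a single mistake with direction $\sigma$ is made in a configuration without walls. Let $S_1,S_2,\ldots$ be the total slopes at the ends of this round and of the following ones. Then*

$$\mathbb ES_n^2\le Cn^{-1/2},\qquad\sum_n|\mathbb ES_n|\le2,\qquad\sum_n\mathbb ES_n=-\sigma c_*,$$

*where $c_*\in[\frac12,1]$ is a constant.*

*Proof.* Let the mistake occur at $(x,k)$. The two centers start at $x-1$ and $x+1$, and all their moves are free. By Lemma A.2, their $i$-th moves $\alpha_i$ and $\beta_i$ are made at visit number $k+i$. The walls annihilate at the first index $T$ at which both are due to move from the same site. Put $\alpha_0=-1$ and $\beta_0=1$.

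At the end of a round, the last move of the left wall has some index $i$. Here $i=1,3,5,\ldots$ if $\sigma=1$, and $i=0,2,4,\ldots$ if $\sigma=-1$. By (7), the last move of the right wall has index $i-\alpha_i$.

The pair is alive at that moment exactly when $T>i$. (If $T=i+1$, then $\alpha_i=1$ and the round ends at once.) So the total slope is

$$-(\alpha_i+\beta_{i-\alpha_i})\mathbf 1_{\{T>i\}}=2\cdot\mathbf 1_{\{\alpha_i=\beta_{i+1}=-1,\,T>i\}}-2\cdot\mathbf 1_{\{\alpha_i=\beta_{i-1}=1,\,T>i\}}.$$

Its mean is $1$ for $i=0$, and $-\frac12$ for $i=1$. For $i\ge2$, the event $\beta_{i-1}=1$ excludes $T=i$, so the mean is

$$\tfrac12\mathbb P(T>i)-\tfrac12\mathbb P(T>i-1)=-\tfrac12\mathbb P(T=i).$$

The two sums are $\mp c_*$, with $c_*=\frac12+\frac12\mathbb P(T\text{ is odd})$. Finally, $\mathbb P(T>i)\le Ci^{-1/2}$. ∎

## E. Proof of Proposition 3.3

Put $q=H^{-a}$ and $r=\sqrt JH^{\eta/2}$. Then

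$$qJr\asymp H^{-\eta},\qquad qJ\asymp H^{-1/2+\eta},\qquad qL\asymp JH^{-\eta/2}.$$

Fix $x\ge0$ with $|x-x_0|\le2H^4$, and $n\in[H/8,9H]$. Let $T$ and $T'$ be the times of the $n$-th and $(n+J)$-th steps from $x+1$ to $x$.

**Lemma E.1.** *W.h.p., for every $y\in[x,x+L]$ the following holds. If $T'<\infty$ and $|n_T-n|\le J/4$ on $[x,y]$, then*

$$|n_{T'}-n-J|\le JH^{-\eta/3}\quad\text{on }[x,y].$$

*If in addition $y=x+L$, then Proposition 3.3(ii) holds for $x$ at time $T'$.*

*Proof.* *Independent pieces.* Condition on the walk up to $T$. For each site, also condition on the number of marks among its next $5J$ visits, but not on which visits are marked.

Call a site a *cut* if it is at distance at least $r$ from all walls and from all sites with such a mark. The intervals between cuts are *pieces*. By Lemma C.2 and a Chernoff bound, w.h.p. each interval of length $rH^{\eta/2}$ meeting $[x,y]$ has at most $\Lambda$ walls and marks. So the same holds for each piece.

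By Lemmas C.1(i) and C.2, w.h.p. no wall reaches a cut before the walker has crossed that cut $4.5J$ more times. Until then, each piece evolves as if it were isolated, in the sense of Appendix D but with its own marks. These isolated evolutions are conditionally independent.

Let $S_i(N)$ be the total slope of piece $i$ after $N$ rounds. Between $T$ and $T'$, piece $i$ makes $N_i$ rounds, where

$$N_1=J+O(\Lambda),\qquad N_{i+1}=N_i+\tfrac12\big(S_i(N_i)-S_i(0)\big).$$

Take a union bound over $N_1$, and stop if $N_i$ leaves $[J/2,2J]$. By (3), the increments of $2n_{T'}$ are the partial sums of $S_i(N_i)$, up to $O(\Lambda)$. Since $N_i$ depends only on earlier pieces, the conditional mean of $S_i(N_i)$ is $\mu_i(N_i)$, where $\mu_i(N)=\mathbb ES_i(N)$.

*The means.* A mark at the $b$-th upcoming visit of its site is used in round $b/2+O(\Lambda)$. Suppose all marks of the piece are at least $d$ rounds away from round $N$. Lemma D.3 then bounds the mean slope by $\Lambda/(1+\min(d,N))$. Each mark takes any given value of $b$ with probability at most $\Lambda/J$. Averaging gives

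$$|\mu_i(N)|\le\Lambda/J.$$

Call a piece *plain* if it has no wall and exactly one mark. By Lemma D.4, a plain piece has $\mathbb ES_i(N)^2\le CJ^{-1/2}$. W.h.p. there are at most $CqJL$ plain pieces. The number of other pieces is w.h.p. at most

$$\Lambda L\big(H^{-1/2}+(qJ)^2r\big)\le\Lambda qJLH^{-\eta}.$$

Hence $\sum|\mu_i|\le\Lambda qL$. The total conditional variance is at most

$$\Lambda qJLH^{-\eta}+CqL\sqrt J\le\Lambda(qL)^2H^{-\eta/2}.$$

By Freedman's inequality, w.h.p. all partial sums of $S_i(N_i)-\mu_i(N_i)$ are $o(qL)$. Since $\Lambda qL\le JH^{-\eta/3}$, the first claim holds up to the stopping index. Together with the hypothesis on $n_T$, it shows that $N_i$ never leaves $[J/2,2J]$.

*The tilt.* Now take the weights (1). In a flat region, the $k$-th visit is a mistake with probability $p_k=w(k-1)/(w(k-1)+w(k))$. Thus $p_k/q_k$ tends to $(1+\epsilon)/6$ along even $k$, and to $1/(6(1+\epsilon))$ along odd $k$.

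The visit is leftward exactly when $k-\zeta$ is even, and each round has one visit of each parity. The mark of a plain piece is uniform among $5J$ visits, up to a factor $1+o(1)$. So by Lemma D.4, a plain piece on which the interface has value $\zeta$ satisfies

$$\mu_i(N)=\frac{c_*}{30J}\Big((-1)^\zeta\Big(1+\epsilon-\frac1{1+\epsilon}\Big)+o(1)\Big).$$

By Lemma B.1(ii), at most a fraction $\frac1{10}+o(1)$ of $[x,x+L]$ has $\zeta_T\ne0$. By Chernoff bounds, the same is true of the marks, whose number has order $qJL$. All but a vanishing fraction of them lie in plain pieces. The other pieces contribute $o(qL)$.

Hence $\operatorname{sgn}(\epsilon)\sum_i\mu_i(N_i)\asymp qL$. ∎

It remains to remove the hypothesis on $n_T$. Let $l_i=\min(L,\lfloor H^{i\eta/4}\rfloor)$. We claim that, at the $n$-th step from $x+1$ to $x$, the counts on $[x,x+l_i]$ are within $J/4$ of $n$. The range of $n$ shrinks by $2J$ at each end, and that of $x$ by $L$ on the right, each time $i$ increases.

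For $i=0$, the claim follows from (3) and Lemma B.1. Given the claim for $i$, Lemma E.1 improves $J/4$ to $JH^{-\eta/3}$.

The counts to the right of a site $x'$ do not change while the walker is at or to the left of $x'$. So we may concatenate $CH^{\eta/4}$ of these improved bounds. This gives the claim for $i+1$.

After boundedly many steps $l_i=L$. One more application of Lemma E.1 proves the proposition. ∎

## F. Proofs of Theorems 3.1 and 3.2

By symmetry, it suffices to consider the positive half-line.

**Proof of Theorem 3.1(i).** Fix $x_0\ge0$, and apply Proposition 3.3 at all scales $H=2^in$, $i\ge0$. The total failure probability is $O(n^{-p})$ for every $p$.

Suppose no scale fails, and the walker makes an $n$-th step from $x_0+1$ to $x_0$, at time $t$. Start at $x_0$ and move right in steps of length $L$, computed at the current scale. The count $n_t$ increases at each step. It passes from scale $H$ to scale $2H$ within distance $CH^{1+a}\ll H^4$.

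So $n_t$ is unbounded, which is impossible at a finite time. Hence $\mathbb P(n_\infty(x_0)\ge n)=O(n^{-p})$, uniformly in $x_0$. This bounds all moments of $\ell_\infty(x)$.

Thus every site is visited finitely often, and the exit time from $[-N,N]$ is at most $\sum_{|x|\le N}\ell_\infty(x)$. ∎

**Proof of Theorem 3.1(ii).** Let $H=\lceil C_1t^{1/(2+a)}\rceil$ and $x_0=0$. Suppose $n_s(x)$ reaches $H$ at some time $s\le t$. By Proposition 3.3, w.h.p. $n_s$ then exceeds $H/2$ on $cH^{1+a}$ edges. For large $C_1$, this takes more than $t$ steps. Hence w.h.p.

$$\max_{x\ge0}n_t(x)<H.\tag{11}$$

This gives the lower bound on the range.

Let $T_n$ be the time of the $n$-th step from $1$ to $0$. We claim that, uniformly in $n\le cY^{1/(1+a)}$,

$$\mathbb P(Z\text{ reaches }2Y+1\text{ before }T_n)\longrightarrow0\qquad(Y\to\infty).\tag{12}$$

With $n$ fixed, (12) excludes escape to $+\infty$, and so gives recurrence. Together with (11), it gives the upper bound on the range.

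To prove (12), reflect the walk at $\pm N$ with $N$ very large. This does not change the event, and it makes $T_n$ finite. Write $\nu=n_{T_n}$. Fix a large $H_0$ and a site $y\in[Y/2,2Y]$. Apply Proposition 3.3 with $x_0=y$, at the dyadic scales from $H_0$ to $Y$.

Suppose none of them fails and $H_0<\nu(y)\le Y$. If $\nu(x)\in[H,2H]$, then part (i) of the proposition keeps $\nu$ inside $[H/2,4H]$ on $[x-L,x]\cap[0,\infty)$. If $x\ge L$, part (ii) gives

$$\nu(x-L)\ge\nu(x)+cLH^{-a}.$$

Iterating leftward from $y$ gives $n=\nu(0)\ge c'Y^{1/(1+a)}$, which is false for small $c$.

The case $\nu(y)>Y$ is excluded in the same way. By (3) and Lemma B.1, $\nu$ would then take a value in $[Y/2,Y]$ at a site to the left of $y$, and we iterate from that site. Therefore

$$\mathbb P(\nu(y)>H_0)\le C/H_0.$$

Now delete from the path, up to time $T_n$, all excursions to the right of $y+1$. The transition probabilities at sites up to $y-1$ depend only on local times at sites up to $y$, which the deletion preserves. So the probability that the shortened path equals a given path $\omega$ is at most the product of the transition probabilities of $\omega$ at those sites.

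If $\nu(y-2)$, $\nu(y-1)$ and $\nu(y)$ are at most $H_0$, then the remaining transitions of $\omega$ have product at least some $c(H_0)>0$. If also $\nu(y)\ge1$, then $\omega$ has maximum $y+1$. Hence

$$\mathbb P(\nu(y)\ge1)\le\frac C{H_0}+\frac1{c(H_0)}\,\mathbb P\Big(\max_{s\le T_n}Z_s=y+1\Big).$$

Averaging over $y\in[Y,2Y]$ bounds the probability in (12) by $C/H_0+1/(c(H_0)Y)$. Let $Y\to\infty$, and then $H_0\to\infty$. ∎

**Proof of Theorem 3.2.** Condition (2) holds for every $\eta\in(0,1/600]$. Fix $\theta>0$, and apply Proposition 3.3(i) with $x_0=0$ and $H=\lceil t^{2/7+\theta}\rceil$.

If some $n_s(x)$ reaches $H$ by time $t$, then w.h.p.

$$t\ge HL/2\ge H^{7/2-12\eta}.$$

This is false for small $\eta$. By the Borel–Cantelli lemma, $\max_x\ell_t(x)\le t^{2/7+o(1)}$ almost surely. It follows that at least half of the times $s\le t$ have $|Z_s|\ge t^{5/7-o(1)}$, which gives both remaining bounds. ∎
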